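# THE SAMPLE COMPLEXITY OF PROPORTIONALITY IN MARKOV TEMPORAL ELECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markov temporal election, each decision affects later alternatives, and voters' proportional claims depend on the transition kernel. We determine, up to logarithmic factors, how many samples are needed to assess proportionality when every transition row is sampled equally often. We first show that Nash welfare overfits. The exact empirical optimum, completed optimally at unvisited states, can violate the fractional Core by a factor exponential in the horizon $H$. For cardinal utilities, it needs $\tilde\Theta(\mathsf SH^2/(u\varepsilon^2))$ samples per row to come within a factor $1+\varepsilon$ of the Core. Here $\mathsf S$ is the number of states per round, $u\le H/50$ is a lower bound on its empirical utilities, and $\varepsilon$ is small. For a policy fixed in advance, the factor $\mathsf S$ disappears. Suppose its utilities are at least $u$ and their reciprocals average at most $K$, where $20/H\le K\le1/u$. Certifying its proportional-fairness ratio then takes $\tilde\Theta((H^2K+H/u)/\varepsilon^2)$ samples per row. For the strongest coalitional deviation, $K$ is replaced by $\min\{K/\varepsilon,1/u\}$. Coalitions can therefore be statistically harder to assess than the scalar ratio, even with unlimited computation.

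## 1 INTRODUCTION

A sequence of collective decisions is proportional if no group could do better with its own share of influence. Anonymous (2026) develops this idea for *Markov temporal elections*, in which the chosen alternative changes the next state. That paper measures violations by a deviation ratio $\mathrm{Dev}$ and bounds it by a scalar ratio $\mathrm{PF}$. Both equal one for a policy that maximizes Nash welfare.

When transitions are unknown, that paper certifies these ratios from $m$ samples per transition row. The certificate also covers policies computed from the same samples, such as an empirical Nash optimum. Its intervals for the voter weights reach relative width $\varepsilon$ at $m=\tilde O(\mathsf SH^4/(u^2\varepsilon^2))$. No lower bound on $m$ is given.

This leaves a question: *how much of this sampling cost is inherent, and which part comes from claims, from coalitions, or from reusing the data?*

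**Contributions.** We prove the following worst-case rates at the initial state. They are tight up to logarithmic factors in the parameter ranges of the cited results.

| Task, to relative accuracy $\varepsilon$ | Samples per row | Results |
|---|---|---|
| Reach the Core with the exact empirical Nash policy (cardinal utilities) | $\mathsf SH^2/(u\varepsilon^2)$ | 3.2, 3.3 |
| Certify all policies with utilities at least $u$ at once | $\mathsf SH^2/(u\varepsilon^2)$ | 3.3 |
| Certify $\mathrm{PF}$ for a fixed policy | $(H^2K+H/u)/\varepsilon^2$ | 4.1, 5.2 |
| Certify $\mathrm{Dev}$ for a fixed policy | $(H^2\min\{K/\varepsilon,1/u\}+H/u)/\varepsilon^2$ | 4.1, 5.2 |

**Empirical Nash welfare is insufficient (Section 3).** We give an approval election in which, for every sample of size $m\le(\mathsf S-1)/2$, every empirical Nash policy has $\mathrm{Dev}\ge2^{H/2}/3$. A second election gives the tight rate. Neither example depends on tie-breaking.

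**Limits of every certificate (Section 4).** We isolate three costs: finding better alternatives, estimating claims, and deciding whether a small minority joins a deviation. The last cost separates $\mathrm{Dev}$ from $\mathrm{PF}$ by a factor of up to $1/\varepsilon$.

**Matching certificates (Section 5).** For a fixed policy, we attain these bounds with certificates that also apply at continuation states. The scalar certificate runs in polynomial time, while the deviation certificate enumerates coalitions. If the true Nash utilities are at least a known $u$, a nearly proportional lottery over policies can also be learned without the factor $\mathsf S$.

**Related work.** The model and both statewise ratios are due to Anonymous (2026). The initial-state scalar ratio is the proportional fairness of Ebadian et al. (2024).

*Auditing and fair learning.* Munagala et al. (2022) study the computational cost of auditing the Core when the instance is known. Mandal & Gan (2022) bound welfare regret in unknown MDPs. Our bounds concern the information needed to assess coalitional deviations.

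*Overfitting.* Empirical optimization can fail on learnable convex problems (Shalev-Shwartz et al., 2010; Feldman, 2016). Theorem 3.1 adapts their idea of exploiting unsampled coordinates. A factor $\mathsf S$ is known to be necessary for reward-free exploration and uniform policy evaluation (Jin et al., 2020; Yin & Wang, 2021; Ridel & Cohen, 2026), and Proposition 3.3 is a relative-error adaptation of that argument. With a single objective, the empirical optimum avoids this factor (Azar et al., 2013). We show that the empirical Nash optimum does not. The rare-transition gadget in Section 4 is in the style of Domingues et al. (2021).

*Many objectives.* Early guarantees over all weight vectors lose a factor $n$ or $\min\{n,\mathsf S\}$ for $n$ objectives (Zhou et al., 2020; Wu et al., 2021). Chen & Zhang (2026) obtain logarithmic dependence for a finite list of rewards. Wang (2026) gives near-minimax bounds governed by the geometry of the reward hull. Lemma 5.1 belongs to this line, and we do not claim uniformity over weights as new. We prove the lemma because we need an error relative to the optimal value.

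## 2 MARKOV TEMPORAL ELECTIONS WITH SAMPLED TRANSITIONS

There are $n$ voters and $H$ rounds, with at most $\mathsf S$ states per round and $\mathsf A$ alternatives per state. A *row* $q$ consists of a round, a state and an alternative. It gives voter $i$ utility $a_i(q)\in[0,1]$ and has successor distribution $P_q$. In an *approval* election, $a_i(q)\in\{0,1\}$. An artificial state $z_0$ leads to round 1 by a known distribution.

Let $V_i^\pi(z)$ be voter $i$'s expected remaining utility from state $z$ under policy $\pi$, and let $U_i(\pi)=V_i^\pi(z_0)$. For $w\in\mathbb R^n_{\ge0}$, put $y^w(z)=\max_\sigma\langle w,V^\sigma(z)\rangle$. A policy is *$w$-tight* if it attains this maximum at every state. Division of vectors is coordinatewise.

For a policy $\pi$ with positive utilities, set $\lambda_i=1/U_i(\pi)$. Voter $i$'s *claim* at $z$ is $\lambda_iV_i^\pi(z)$. Let $B(z)$ be the sum of the claims, and let $\alpha_z(G)$ be the fraction held by coalition $G$. When $B(z)>0$, define
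$$
\mathrm{PF}_z=\frac{y^\lambda(z)}{B(z)},\qquad
\mathrm{Dev}_z=\max_{G,\sigma}\ \alpha_z(G)\min_{i\in G}\frac{V_i^\sigma(z)}{V_i^\pi(z)},
$$
where $G$ ranges over nonempty sets of voters with $V_i^\pi(z)>0$. We drop the subscript at $z_0$, where the shares are $|G|/n$.

We use three facts from Anonymous (2026). First, $1\le\mathrm{Dev}_z\le\mathrm{PF}_z$. Second, the *fractional Core* consists of the policies with $\mathrm{Dev}=1$. Third, a maximizer of Nash welfare $\prod_iU_i$ has $\mathrm{PF}=1$ and can be completed at unreached states to be $\lambda$-tight.

We observe $m$ independent successors of every row. Everything except $P$ is known. Hats denote quantities under the empirical kernel $\hat P$. For a failure probability $\delta\in(0,1)$, write $L=\ln(4n\mathsf{SA}Hm/\delta)$. The notation $\tilde\Theta$ hides powers of $L$, and $C,c>0$ denote absolute constants.

**Definition 2.1.** An *empirical Nash policy* maximizes $\prod_i\hat U_i$, has positive empirical utilities, and is $\hat\lambda$-tight under $\hat P$, where $\hat\lambda_i=1/\hat U_i$.

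**Definition 2.2.** A possibly randomized certificate is *$\varepsilon$-accurate* for $\Phi\in\{\mathrm{PF},\mathrm{Dev}\}$ on a class of instances if, on each of them, $\Phi\le\mathrm{Cert}\le(1+\varepsilon)\Phi$ with probability at least $2/3$.

A policy is *$(K,u)$-regular* at $z$ if all $U_i(\pi)\ge u$ and $\sum_i\lambda_i\le KB(z)$. At $z_0$, the second condition says that the reciprocal utilities average at most $K$.

## 3 WHY EMPIRICAL NASH WELFARE IS INSUFFICIENT

An empirical Nash policy lies in the Core of the sampled election. We show that it can still give a third of the true electorate almost nothing.

**Theorem 3.1.** *For all integers $D\ge2$ and $T\ge1$, there is an approval election with $n=3DT$, $H=2T$, $\mathsf S\le D+1$ and $\mathsf A=2$ with the following property. For every $1\le m\le D$ and every possible sample, every empirical Nash policy has all $\hat U_i\ge1/3$ and*
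$$\mathrm{Dev}\ge\tfrac13(D/m)^T.$$

*Proof sketch.* One large group wants to stop, and another wants to continue through all $T$ stages. Each decision state also has a local voter who gains from stopping there. Nash welfare balances the large groups so closely that the local voters decide. At an unsampled state, the local voter appears to have gained nothing and has maximal weight, so the policy stops. See Appendix A.1.

The failure lies in the claims. Take $m=D/2$ with $D$ large. By Lemma 5.1, with high probability the policy is nearly optimal in the true election for its estimated weights $\hat\lambda$. Those weights are nevertheless exponentially far from its true reciprocal utilities.

Observing every state does not remove the problem, because the policy can also fit the fluctuations in the counts.

**Theorem 3.2.** *Let $\mathsf S,H\ge C$, $0<\varepsilon\le c$ and $0<u\le H/50$. There is an election with cardinal utilities, $\mathsf A=2$ and $n\le\mathsf SH$, whose true Nash utilities are all at least $u$, with the following property. If*
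$$CH/u\le m\le c\,\mathsf SH^2/(u\varepsilon^2),$$
*then with probability at least $4/5$, empirical Nash policies exist, and each has all $\hat U_i\ge u$ and $\mathrm{Dev}>1+\varepsilon$.*

*Proof sketch.* Two equal groups divide about $\mathsf SH/2$ rare opportunities. Small local utilities make Nash welfare assign the oversampled opportunities to one group. That group receives half of the empirical probability but less than half of the true probability. See Appendix A.2.

The next result shows that this rate is tight. It is also the cost of certifying all policies from one sample.

**Proposition 3.3.**

(i) *Let $0<\varepsilon\le1$ and $m\ge C\mathsf SH^2L/(u\varepsilon^2)$. With probability at least $1-\delta$, the following holds for every policy with $\min_iU_i\ge u$ or $\min_i\hat U_i\ge u$. Its true and empirical values of $\mathrm{PF}$ agree within a factor $1+\varepsilon$, and so do those of $\mathrm{Dev}$.*

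(ii) *For $\mathsf S,H,\varepsilon,u$ as in Theorem 3.2, a certificate that is $\varepsilon$-accurate simultaneously for all policies with $\min_iU_i\ge u$ requires $m\ge c\,\mathsf SH^2/(u\varepsilon^2)$. This holds for either ratio, already in approval elections.*

The proof is in Appendix A.3.

## 4 LIMITS OF EVERY CERTIFICATE

We now fix the policy before sampling. Define
$$
m_{\rm PF}=\frac{H^2K+H/u}{\varepsilon^2},\qquad
m_{\rm Dev}=\frac{H^2\min\{K/\varepsilon,\,1/u\}+H/u}{\varepsilon^2}.
$$

**Theorem 4.1.** *Let $H\ge4$, $0<\varepsilon\le1/4$ and $20/H\le K\le1/u$. For $\Phi\in\{\mathrm{PF},\mathrm{Dev}\}$, any $\varepsilon$-accurate certificate for policies that are $(K,u)$-regular at $z_0$ requires $m\ge c\,m_\Phi$. This holds already for approval elections with $\mathsf S\le4$, $\mathsf A\le H$ and $n=O(1/\varepsilon+1/(Ku))$.*

*Proof sketch.* Hiding one slightly better alternative in each round gives the term $H^2K/\varepsilon^2$. Perturbing one voter's utility under the evaluated policy gives $H/(u\varepsilon^2)$. For $\mathrm{Dev}$, we let a majority block exactly when an $O(\varepsilon)$ fraction of the voters can join it. This minority can have utility of order $\varepsilon/K$ without violating the bound $K$, and its gains are correspondingly hard to detect. See Appendix B.

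In each construction, the certificate must distinguish a policy exactly in the Core from one with $\mathrm{Dev}\ge1+2\varepsilon$.

## 5 MATCHING CERTIFICATES

Section 3 rules out cheap evaluation of all policies. By minimax duality, however, coalitional deviations depend only on the evaluated policy's utilities and the optimal values $y^w$. These are cheaper to estimate.

**Lemma 5.1.** *Fix $\eta\in(0,1]$ and let $\tau=CH^2L^4/(\eta m)$. With probability at least $1-\delta$, for every $w\ge0$, every state $z$, and every policy $\sigma$ that is $w$-tight under $\hat P$,*
$$
\max\bigl\{|y^w(z)-\hat y^w(z)|,\ \hat y^w(z)-\langle w,V^\sigma(z)\rangle\bigr\}\le\eta\,\hat y^w(z)+\tau\|w\|_1 .
$$

*Proof sketch.* We approximate $w$ by successively larger samples of voters and control each correction along entire paths. The ingredients are Maurey's empirical method (Pisier, 1981), chaining for optimistic rates (Srebro et al., 2010), and total variance (Azar et al., 2013). See Appendix C.1.

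**Theorem 5.2.** *Fix $\varepsilon\in(0,1]$ and a positive-utility policy chosen independently of the samples. There are certificates, using neither $K$ nor $u$, such that with probability at least $1-2\delta$ the following hold at every state with $B(z)>0$.*

(i) *$\mathrm{PF}_z\le\mathrm{Cert}^{\rm PF}_z$ and $\mathrm{Dev}_z\le\mathrm{Cert}^{\rm Dev}_z$.*

(ii) *If the policy is $(K,u)$-regular at $z$ and $m\ge CL^4m_{\rm PF}$, then $\mathrm{Cert}_z^{\rm PF}\le(1+\varepsilon)\mathrm{PF}_z$.*

(iii) *If it is $(K,u)$-regular at $z$, all $V_i^\pi(z)\ge u$, and $m\ge CL^4m_{\rm Dev}$, then $\mathrm{Cert}_z^{\rm Dev}\le(1+\varepsilon)\mathrm{Dev}_z$.*

The certificates and the proof are in Appendix C.2. At $z_0$, the extra condition in (iii) is automatic, so both rates match Theorem 4.1. For example, take $K=1$, $u=\varepsilon\le1/20$ and $H\ge1/\varepsilon$. The scalar ratio then costs $\tilde\Theta(H^2/\varepsilon^2)$ samples per row, while the deviation ratio costs $\tilde\Theta(H^2/\varepsilon^3)$.

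Finally, a learner that may output a lottery over policies can avoid the factor $\mathsf S$ of Theorem 3.2.

**Theorem 5.3.** *Suppose the true Nash utilities are at least a known $u>0$. Let $0<\varepsilon\le1$ and $m\ge CH^2L^4/(u\varepsilon^2)$. From $2m$ samples per row, one can construct a lottery over Markov policies whose utility profile has $\mathrm{PF}\le1+\varepsilon$ at $z_0$, with probability at least $1-3\delta$.*

*Proof sketch.* The first half of the data selects a target utility profile. Multiplicative weights (Arora et al., 2012) on fresh trajectories then delivers that profile in the true election. See Appendix C.3.

## 6 CONCLUSION AND FUTURE WORK

Under equal sampling of rows, the dependence $H^4/u^2$ in the earlier guarantee improves to $H^2/u$. Its factor $\mathsf S$ is necessary for simultaneous certification and for the empirical Nash policy, but not for a fixed policy. For a fixed policy, claims and coalitions carry separate statistical costs. Our lower bounds do not cover adaptive allocation of samples across rows. It also remains open whether Theorem 3.2 holds with approval utilities, and whether Theorem 5.3 can output a single Markov policy at the same rate.

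## A OMITTED PROOFS FOR SECTION 3

### A.1 Proof of Theorem 3.1

**Construction.** There are $T$ stages of two rounds each. A stage begins at a hub whose only alternative leads uniformly to one of $D$ decision states. There, *stop* ends all further utility and *go* leads to the next stage.

The electorate consists of groups $G_1$ and $G_2$, each of size $DT$, and one local voter for each decision state. All local voters approve the alternative at the first hub. Stopping is approved by $G_1$ and by that state's local voter. Going in stage $T$ is approved by $G_2$. There are no other approvals.

Each of $G_1,G_2$ has share $1/3$ and can secure utility 1 under $\hat P$. The empirical Core condition therefore gives all $\hat U_i\ge1/3$.

**The policy stops at unsampled states.** Let $\Lambda_1,\Lambda_2$ be the total $\hat\lambda$-weights of the two groups. Since $G_2$ has positive empirical utility, every sampled decision state is reached under $\hat P$. If the policy stops at such a state with positive probability, its local voter has weight below 1. By tightness, the state then has scalar value below $\Lambda_1+1$.

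Some sampled state is of this kind, because $G_1$ has positive empirical utility. Always going from there has value $\Lambda_2$, so $\Lambda_2<\Lambda_1+1$.

We claim that going has value below $\Lambda_1+1$ in every stage. We have just shown this for stage $T$. If it holds in stage $t+1$, then every sampled state of that stage has value below $\Lambda_1+1$, whether or not the policy stops there. Going in stage $t$ averages these values, which proves the claim.

At an unsampled state, the local voter has weight exactly 1. Stopping has value $\Lambda_1+1$, so tightness forces it.

**The deviation.** At most $m$ decision states per stage are sampled. Members of $G_2$ thus have true utility at most $(m/D)^T$, while always going gives them 1. □

### A.2 Proof of Theorem 3.2

**Construction.** Let $T=\lfloor(H-1)/2\rfloor$, and let $D$ be the largest even integer at most $\mathsf S-3$. Put $N=DT$ and $M=8u/T\le1/2$.

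The election starts in a waiting state. In round $t\le T$, its only alternative leads to each of $D$ *cells* with probability $p_t$ and otherwise keeps waiting, where
$$p_t=\frac{M/N}{1-(t-1)M/T}\in\left[\frac MN,\frac{2M}N\right].$$
Each of the $N$ cells is then visited with probability $M/N$.

There are two groups $G_1,G_2$ of $N$ voters. At a cell, alternative $j\in\{1,2\}$ leads to an absorbing state that pays each member of $G_j$ one unit in each of the last $T$ rounds. Each cell $e$ is also assigned its own member of $G_2$. At $e$, this member immediately receives $\zeta+\zeta^2$ from alternative 1 and $\zeta$ from alternative 2. We choose $\zeta>0$ at the end.

By the Core condition, all true Nash utilities are at least $TM/2-2\zeta\ge u$ for small $\zeta$.

**A threshold rule.** Fix a sample. Let $\hat p_e$ be the empirical probability of visiting $e$, and suppose $\hat M=\sum_e\hat p_e>0$. Empirical Nash policies then exist. Let $x_e$ be the probability with which such a policy selects alternative 2 at $e$. The member assigned to $e$ has
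$$\hat U_e=T\sum_{e'}\hat p_{e'}x_{e'}+\zeta\hat p_e\bigl(1+\zeta(1-x_e)\bigr).$$
The scalar advantage of alternative 1 at $e$ is $T(\Lambda_1-\Lambda_2)+\zeta^2/\hat U_e$, with $\Lambda_j$ the total weight of $G_j$. For small $\zeta$, the inequality $\hat p_e<\hat p_{e'}$ makes this advantage strictly larger at $e$. Tightness then gives $x_e=0$ or $x_{e'}=1$.

Now let $x$ be any limit point of empirical Nash policies as $\zeta\to0$. It inherits this property. It also maximizes the limiting Nash product, so $\sum_e\hat p_ex_e=\hat M/2$.

Let $\theta=\min\{\hat p_e:x_e>0\}$. Then $x_e=0$ when $\hat p_e<\theta$ and $x_e=1$ when $\hat p_e>\theta$. The balance condition forces $\theta>0$. Writing $\bar x$ for the average of the $x_e$, we obtain
$$
\sum_e\left|\frac{\hat p_e}\theta-1\right|=\sum_e(2x_e-1)\left(\frac{\hat p_e}\theta-1\right)=N(1-2\bar x).\tag{1}
$$

**Fluctuations of the counts.** Let $\gamma=80\varepsilon\le1$, and pair up the cells within each round. Call a pair with sample counts $k\ge k'$ *unbalanced* if $k-k'\ge\gamma(k+k')$.

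An unbalanced pair contributes at least $\gamma$ to the left side of (1). If both empirical probabilities vanish, it contributes 2. Otherwise they are proportional to $k,k'$, and for every $s>0$,
$$|k/s-1|+|k'/s-1|\ge(k-k')/k.$$

The total number of samples landing in cells has mean in $[mM,2mM]$ and variance at most its mean. Since $m\ge CH/u$, Chebyshev's inequality places it in $[mM/2,3mM]$ with probability at least $0.9$. On this event,
$$\hat M\ge1-e^{-M/2}\ge M/3.$$
Moreover, at least $N/4$ pairs have total count $\ell\le12mM/N$. The upper bound on $m$ makes this at most $1/(4\gamma^2)$.

Given the pair totals, the differences within pairs are independent sums of uniform signs. A sum of $\ell$ signs has second moment $\ell$ and fourth moment at most $3\ell^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt\ell/2$ with probability at least $3/16$. For the pairs above, $\sqrt\ell/2\ge\gamma\ell$. Since $N$ is large, at least $N/40$ pairs are unbalanced with conditional probability at least $0.9$.

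**Conclusion.** With probability at least $4/5$, every limit point satisfies $2\bar x\le1-2\varepsilon$ and gives all voters empirical utility $T\hat M/2\ge4u/3$. Coalition $G_2$ can always select alternative 2, so every policy satisfies
$$\mathrm{Dev}\ge\frac{TM/2}{TM\bar x+2\zeta}.$$
The sampling law does not depend on $\zeta$, and there are finitely many samples with $m$ in the stated range. By compactness, one sufficiently small $\zeta$ gives $\hat U_i\ge u$ and $\mathrm{Dev}>1+\varepsilon$ for all empirical Nash policies on this event. □

### A.3 Proof of Proposition 3.3

**(i)** The method of types gives $\Pr(\mathrm{KL}(\hat P_q\|P_q)>x)\le(m+1)^{\mathsf S}e^{-mx}$ (Cover & Thomas, 2006). With probability at least $1-\delta$, all rows therefore have divergence at most $2\mathsf SL/m$.

For any policy $\sigma$, the chain rule bounds the divergence of its trajectory laws $\hat Q,Q$ by $2H\mathsf SL/m$. Total utility is at most $H$, and squared Hellinger distance is at most KL divergence. Hence
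$$
\Bigl|\sqrt{\hat U_i(\sigma)}-\sqrt{U_i(\sigma)}\Bigr|\le\sqrt H\,\bigl\|\sqrt{\hat Q}-\sqrt Q\bigr\|_2\le H\sqrt{2\mathsf SL/m}\le\eta\sqrt u,
$$
where $\eta$ is a small constant multiple of $\varepsilon$.

For $\pi$ as in the statement, put $R_i=U_i(\sigma)/U_i(\pi)$. Then $\sqrt{R_i}\le(\sqrt{\hat R_i}+\eta)/(1-\eta)$, so $R_i\le(1+O(\eta))\hat R_i+O(\eta)$. The same holds with $R_i$ and $\hat R_i$ exchanged. These inequalities pass through the averages, minima and maxima that define the two ratios. Both ratios are at least 1, so the additive error is also a relative error.

**(ii)** Use the election of Appendix A.2 with $\zeta=0$ and a single voter, paid after alternative 2. Then $\mathrm{PF}=\mathrm{Dev}$. Put $\gamma=4\varepsilon$, with $\varepsilon\le1/20$. Give the cells of pair $j$ transition probabilities $p_t(1\pm\gamma\omega_j)$, for a uniform $\omega\in\{\pm1\}^{N/2}$.

For a sign vector $s$, let $\pi_s$ select alternative 2 at exactly the cell of each pair indicated by $s$. Let $\rho(s)$ be the average of $s_j\omega_j$. Then
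$$U(\pi_s)=4u(1+\gamma\rho(s))\ge u,\qquad\mathrm{Dev}(\pi_s)=\frac2{1+\gamma\rho(s)}.$$
Let $\hat s$ minimize the certificate. When the certificate is simultaneously accurate,
$$\rho(\hat s)\ge\frac{\gamma-\varepsilon}{\gamma(1+\varepsilon)}\ge0.7.$$
Thus $\mathbb E\rho(\hat s)\ge\frac23\cdot0.7-\frac13>\frac18$.

Flipping one $\omega_j$ changes the sample law by KL divergence at most $8m\gamma^2p_t$. Pinsker's inequality gives $\mathbb E[\hat s_j\omega_j]\le\sqrt{8m\gamma^2M/N}$. Therefore $m\ge cN/(M\gamma^2)$, which is the claimed bound. □

## B OMITTED PROOFS FOR SECTION 4

We prove Theorem 4.1. Let $T=\lfloor H/2\rfloor$, so that $u\le1/K\le T/6$. Utility is paid only in rounds $T+1,\dots,2T$.

Each case compares a *null* instance having $\Phi=1$ with a mixture of instances having $\Phi\ge1+2\varepsilon$. An accurate certificate forces total variation at least $1/3$ between the two sample laws. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it forces $\chi^2\ge4/9$.

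**A hidden improvement.** Fix $v\le T/4$ and $2\varepsilon\le\gamma\le1$. The election starts in an *open* state. In each of the first $T$ rounds, this state has alternatives $0,\dots,T$. Each leads with probability $p$ to an absorbing *won* state and otherwise remains open. Voter 1 receives one unit in each payment round at the won state. The evaluated policy always chooses alternative 0.

Let $\varphi(p)=T(1-(1-p)^T)$, and choose $p,p'$ with $\varphi(p)=v$ and $\varphi(p')=(1+\gamma)v$. The null instance uses $p$ everywhere. In a *planted* instance, each round independently has one uniformly chosen alternative in $\{1,\dots,T\}$ with probability $p'$. Voter 1's utility is $v$ in both cases, while her optimal utility rises from $v$ to $(1+\gamma)v$.

On $[0,p']$ we have $T^2/2\le\varphi'\le T^2$. Thus $v/T^2\le p\le1/2$ and $p'-p\le2\gamma v/T^2$. A single observation has $\chi^2$-divergence
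$$\frac{(p'-p)^2}{p(1-p)}\le\frac{8\gamma^2v}{T^2}.$$
Put $x=8m\gamma^2v/T^2$. Under the null, the likelihood ratio of one round is an average of $T$ independent variables with mean 1 and second moment at most $e^x$. The rounds are independent, so
$$1+\chi^2\le\Bigl(1+\frac{e^x-1}T\Bigr)^T\le\exp(e^x-1).$$
For $x\le1/10$, this gives $\chi^2<1/8$. Distinguishing the two cases therefore requires
$$m>\frac{T^2}{80\gamma^2v}.\tag{2}$$

**Better alternatives.** Take $n=1$, $v=1/K$ and $\gamma=2\varepsilon$. The policy is $(K,u)$-regular. Both ratios equal 1 in the null instance and $1+\gamma$ in every planted instance. By (2), $m\ge cH^2K/\varepsilon^2$.

**A decisive minority.** Take
$$n=\lfloor1/(2\varepsilon)\rfloor+1,\qquad\gamma=\frac1{n-1}\in[2\varepsilon,4\varepsilon],\qquad v=\max\Bigl\{u,\frac2{nK}\Bigr\}\le\frac1K.$$
In each payment round, both states now offer *yes* and *no*. Voters $2,\dots,n$ approve yes, and voter 1 is unaffected by this choice. The evaluated policy chooses yes with probability $(n-1)/n$. All utilities are at least $u$, and their reciprocals average at most $1/(nv)+2/T\le K$.

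In the null instance, voter 1 cannot improve. A coalition without her has share at most $(n-1)/n$ and improves by a factor at most $n/(n-1)$. Hence $\mathrm{Dev}=1$. In a planted instance, all voters can improve together by the factor $1+\gamma$. Since $1/v\ge\min\{1/u,K/(4\varepsilon)\}$, inequality (2) shows that certifying $\mathrm{Dev}$ requires
$$m\ge cH^2\min\{K/\varepsilon,1/u\}/\varepsilon^2.$$

**An uncertain claim.** Take $n=\lceil2/(Ku)\rceil$ and $\gamma=2\varepsilon$, so that $nu\le3/K\le T/2$. We use a different election, with one decision between two alternatives.

- *Stay* pays $T$ to every voter other than voter 1. With probability $p$, it also pays $T$ to voter 1.
- *Leave* pays $T$ to voter 1 with probability $n(1+\gamma)u/T$, and pays nobody else.

The evaluated policy stays. For $p=(1+\gamma)u/T$, it has $\mathrm{PF}=\mathrm{Dev}=1$. For $p=u/T$, voter 1 alone gives $\mathrm{Dev}\ge1+\gamma$. Both instances are $(K,u)$-regular, because $1/(nu)+1/T\le K$.

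They differ in one row, whose $\chi^2$-divergence is at most $2\gamma^2u/T$ per observation. The sample laws thus have $\chi^2\le\exp(2m\gamma^2u/T)-1$. Certifying either ratio requires $m\ge cH/(u\varepsilon^2)$.

For each ratio, the larger of the applicable bounds is at least a constant multiple of $m_\Phi$. □

## C OMITTED PROOFS FOR SECTION 5

Let $\bar Y$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $p$. Hoeffding (1963) bounds the tail beyond $p'$ by $e^{-k\,\mathrm{kl}(p',p)}$. Since $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$,
$$\Pr\bigl(|\sqrt{\bar Y}-\sqrt p|>t\bigr)\le2e^{-kt^2}.\tag{3}$$

### C.1 Proof of Lemma 5.1

By homogeneity, assume $\|w\|_1=1$. The statement at $z_0$ follows by averaging over round 1, so consider the other states. Put $r=\sum_iw_ia_i$ and $f=\hat y^w$.

For a function $g$ on states, let $\xi_q(g)=\hat P_qg-P_qg$. Given $z$ and $\sigma$, let $\mathbb E$ average over the *true* trajectory from $z$, with states $s_t$ and rows $q_t$. Define the seminorm
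$$X(g)=\mathbb E\sum_t|\xi_{q_t}(g)|.$$
For a row $q$ at state $s$, Bellman optimality gives $f(s)\ge r(q)+P_qf+\xi_q(f)$. Equality holds on rows used by an empirically tight policy. Summing along the trajectory shows that $\langle w,V^\sigma(z)\rangle\le f(z)+X(f)$ for every $\sigma$, and $\langle w,V^\sigma(z)\rangle\ge f(z)-X(f)$ for empirically tight $\sigma$.

It therefore suffices to prove, for $\eta\le1/8$ and all $w,z,\sigma$,
$$X(f)\le6\eta f(z)+O\bigl(H^2L^4/(\eta m)\bigr),\tag{4}$$
and then replace $\eta$ by $\eta/8$.

**Step 1: sparse approximations from below.** Draw $k$ voters independently from $w$, and let $\bar r$ be their average utility. By (3) and a union bound over rows, some draw satisfies $|\sqrt{\bar r}-\sqrt r|\le\sqrt{L/k}$ on every row. The reward $\rho=(\sqrt{\bar r}-\sqrt{L/k})_+^2$ then satisfies
$$0\le\sqrt r-\sqrt\rho\le2\sqrt{L/k}.$$
It belongs to a family of at most $n^k$ rewards that depends on neither $w$ nor the data.

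Apply this with $k=2^jH$ for $j=0,\dots,J$, where $J=\lceil\log_2(Lm^2)\rceil=O(L)$. Let $f_j$ be the empirical optimal value of the resulting reward.

The square root of an optimal value is the maximum, over occupancy measures, of the $L_2$ norm of the square root of the reward. These measures have mass at most $H$. Hence $0\le\sqrt f-\sqrt{f_j}\le2\sqrt{L/2^j}$, and
$$0\le f-f_j\le4\sqrt{Lf/2^j}.\tag{5}$$
In particular, $X(f-f_J)\le4H^2/m$. Write $g_0=f_0$ and $g_j=f_j-f_{j-1}$ for $j\ge1$.

**Step 2: concentration along all paths.** Put $\beta_0=\eta/H$ and $v_q(g_0)=\mathrm{Var}_{P_q}(g_0)$. For $j\ge1$, put
$$\beta_j=\frac{\eta2^j}{64HLJ},\qquad v_q(g_j)=\hat P_qg_j^2+P_qg_j^2.$$
We claim that, with probability at least $1-\delta$,
$$
\sum_{q\in\Gamma}|\xi_q(g_j)|\le\beta_j\sum_{q\in\Gamma}v_q(g_j)+O\Bigl(\frac{2^jHL}{\beta_jm}\Bigr)\tag{6}
$$
for every $j$, every choice of the rewards defining $g_j$, and every set $\Gamma$ containing at most one row per round.

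Fix these objects and a sign for each row in $\Gamma$. Reveal the samples from the last round to the first. The values of $g_j$ in round $h+1$ are determined before any sample of round $h$ is revealed. For a sampled successor $s'$ of $q$, the variable $Z=\pm(g_j(s')-P_qg_j)$ is therefore conditionally centered. Let $\nu$ be its conditional variance.

For $j=0$, we have $|\beta_0Z|\le1$. The inequality $e^x\le1+x+x^2$ shows that $\exp(\beta_0Z-\beta_0^2\nu)$ has conditional mean at most 1.

For $j\ge1$, we use the self-normalization of Bercu & Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that $\exp(\beta_jZ-\beta_j^2(Z^2+\nu)/2)$ has conditional mean at most 1. Also, $(Z^2+\nu)/2\le g_j(s')^2+P_qg_j^2$.

In both cases, multiplying over the samples shows that
$$\exp\Bigl(m\beta_j\sum_{q\in\Gamma}\pm\xi_q(g_j)-m\beta_j^2\sum_{q\in\Gamma}v_q(g_j)\Bigr)$$
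has mean at most 1. There are at most $(2\mathsf{SA}+1)^H$ signed sets $\Gamma$ and $n^{2^{j+1}H}$ choices of rewards. Markov's inequality and a union bound give (6).

**Step 3: the coarsest approximation.** For a row $q$ at state $s$, let $d_q=f_0(s)-\hat P_qf_0\ge0$. Then $f_0(s)-P_qf_0=d_q+\xi_q(f_0)$, and telescoping gives $\mathbb E\sum_td_{q_t}\le f_0(z)+X(f_0)$. Since $0\le f_0\le H$,
$$v_q(f_0)\le P_qf_0^2-f_0(s)^2+2H\bigl(d_q+|\xi_q(f_0)|\bigr).$$
Telescoping again yields $\mathbb E\sum_tv_{q_t}(f_0)\le2Hf(z)+4HX(f_0)$. Apply (6) to each trajectory, average, and use $4\eta\le1/2$. This gives
$$X(f_0)\le4\eta f(z)+O\bigl(H^2L/(\eta m)\bigr).$$

**Step 4: the corrections.** For $j\ge1$, inequality (5) gives $g_j^2\le32Lf/2^j$. We also have $\hat P_qf\le f(s)$ and $P_qf\le f(s)+|\xi_q(f)|$. Hence $\mathbb Ef(s_t)\le f(z)+X(f)$ for every $t$, and
$$\mathbb E\sum_tv_{q_t}(g_j)\le64HL\,2^{-j}\bigl(f(z)+X(f)\bigr).$$
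By (6),
$$X(g_j)\le\frac\eta J\bigl(f(z)+X(f)\bigr)+O\Bigl(\frac{H^2L^2J}{\eta m}\Bigr).$$
Adding the bounds for $g_0,\dots,g_J$ and $f-f_J$ gives
$$X(f)\le5\eta f(z)+\eta X(f)+O\bigl(H^2L^4/(\eta m)\bigr),$$
which implies (4). □

### C.2 Proof of Theorem 5.2

Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and write $V=V^\pi$.

**Bounds on utilities.** From each state $z$, simulate $m$ trajectories of $\pi$, with trajectory $j$ using the $j$th sample of each row. For fixed $z$, these are independent true trajectories. Let $\tilde V_i(z)$ be voter $i$'s average utility on them. With $t=\sqrt{HL/m}$, define
$$\underline V_i=\bigl(\sqrt{\tilde V_i}-t\bigr)_+^2,\qquad\overline V_i=\bigl(\sqrt{\tilde V_i}+t\bigr)^2.$$
By (3), with probability at least $1-\delta$, for all voters and states,
$$(\sqrt{V_i}-2t)_+^2\le\underline V_i\le V_i\le\overline V_i\le(\sqrt{V_i}+2t)^2.\tag{7}$$

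**Bounds on optimal values.** Put $\overline y^w=(1+\eta)\hat y^w+\tau\|w\|_1$. On the event of Lemma 5.1, for all $w\ge0$, including data-dependent $w$,
$$y^w\le\overline y^w\le(1+4\eta)y^w+4\tau\|w\|_1.\tag{8}$$

**The certificates.** Let $\overline\lambda_i=1/\underline V_i(z_0)$ and $\underline B(z)=\sum_i\underline V_i(z)/\overline V_i(z_0)$. Write $\Delta(G)$ for the distributions on $G$, and define
$$
\mathrm{Cert}_z^{\rm PF}=\frac{\overline y^{\overline\lambda}(z)}{\underline B(z)},\qquad
\mathrm{Cert}_z^{\rm Dev}=\max_{G\ne\varnothing}\frac{\sum_{i\in G}\overline\lambda_i\overline V_i(z)}{\underline B(z)}\ \min_{w\in\Delta(G)}\overline y^{\,w/\underline V(z)}(z).
$$
A certificate is $+\infty$ if any denominator it uses vanishes. After the simulations, the first certificate needs one Bellman pass.

**(i)** The attainable utility profiles form a compact convex set. The minimax theorem therefore gives
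$$\mathrm{Dev}_z=\max_G\alpha_z(G)\min_{w\in\Delta(G)}y^{\,w/V(z)}(z).\tag{9}$$
Both claims follow from (7), (8) and the monotonicity of $y^w$ in $w$.

**(ii)** The sample size gives $2t\le\eta\sqrt u$ and $t^2K/\eta\le\tau K\le\eta$. By (7), both bounds on each $U_i$ are within a factor $1+O(\eta)$ of it. Also, $\tau\|\lambda\|_1\le\eta B(z)\le\eta y^\lambda(z)$. By (8), the numerator is thus at most $(1+O(\eta))y^\lambda(z)$.

For the denominator, (7) gives $\underline V_i(z)\ge(1-\eta)V_i(z)-4t^2/\eta$. Multiplying by $\lambda_i$ and summing shows that $\underline B(z)\ge(1-O(\eta))B(z)$.

**(iii)** The sample size gives $2t\le\eta\sqrt u$ and $\tau\min\{K/\eta,1/u\}\le\eta$. All utility bounds in the certificate are now within a factor $1+O(\eta)$ of their true values.

Fix $G$, and let $G'=\{i\in G:V_i(z)\ge\eta\alpha_z(G)/K\}$. The discarded members have total claim at most
$$\|\lambda\|_1\,\eta\alpha_z(G)/K\le\eta\alpha_z(G)B(z).$$
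Hence $\alpha_z(G')\ge(1-\eta)\alpha_z(G)>0$. By (9), some $w\in\Delta(G')$ satisfies $\alpha_z(G')\,y^{w/V(z)}(z)\le\mathrm{Dev}_z$. It also satisfies
$$\alpha_z(G)\,\|w/V(z)\|_1\le\min\{K/\eta,1/u\}.$$
By (8), the certificate's term for $G$ is at most $(1+O(\eta))(\mathrm{Dev}_z+4\eta)$. Since $\mathrm{Dev}_z\ge1$, this proves (iii). □

### C.3 Proof of Theorem 5.3

All values are at $z_0$, and $\eta$ is a small constant multiple of $\varepsilon$. Form $\hat P$ from the first $m$ samples per row. We work on the event of Lemma 5.1, where $\tau\le\eta u$.

The true Nash profile $u^\star$ shows that $y^w\ge u\|w\|_1$. Together with the lemma, this gives $u\|w\|_1\le2\hat y^w$. Consequently, for every empirically $w$-tight policy $\sigma^w$,
$$|y^w-\hat y^w|\le3\eta\hat y^w,\qquad\langle w,U(\sigma^w)\rangle\ge(1-3\eta)\hat y^w.\tag{10}$$

**The target.** Choose $v$ to minimize $\hat y^{1/v}$, subject to $v_i\ge u/2$ for all $i$ and $\langle w,v\rangle\le\hat y^w$ for all $w\ge0$. By (10), the vector $u^\star/(1+3\eta)$ is feasible. Since $y^{1/u^\star}=n$, we obtain $y^{1/v}\le(1+O(\eta))n$.

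**Attaining the target.** Use the remaining samples to run $m$ fresh trajectories in sequence. Let $g_{j,i}$ be voter $i$'s utility on trajectory $j$, divided by $v_i$. It lies in $[0,\kappa]$, where $\kappa=2H/u$.

Before trajectory $j$, let $w_j$ be the distribution with
$$w_{j,i}\propto\exp\Bigl(-\frac\eta\kappa\sum_{j'<j}g_{j',i}\Bigr),$$
and play $\sigma^{w_j/v}$. By (10) and the feasibility of $v$, the conditional mean of $\langle w_j,g_j\rangle$ is at least $1-3\eta$. Output the uniform lottery $\bar\pi$ over the policies played.

Put $Y_i=\sum_jg_{j,i}$. Since $e^{-x}\le1-(1-\eta)x$ on $[0,\eta]$, induction over the trajectories gives
$$\mathbb E\sum_ie^{-\eta Y_i/\kappa}\le n\,e^{-m\eta(1-4\eta)/\kappa}.$$
We have $m\ge\kappa\ln(n/\delta)/\eta^2$. Markov's inequality therefore gives $Y_i\ge(1-5\eta)m$ for all $i$, with probability at least $1-\delta$.

The conditional means of the $g_{j,i}$ sum to $mU_i(\bar\pi)/v_i$. Since $e^x\le1+(1+\eta)x$ on $[0,\eta]$, the variable
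$$\exp\Bigl(\frac\eta\kappa\bigl(Y_i-(1+\eta)mU_i(\bar\pi)/v_i\bigr)\Bigr)$$
has mean at most 1. With probability at least $1-\delta$, all voters thus satisfy $Y_i\le(1+\eta)mU_i(\bar\pi)/v_i+\eta m$.

Combining the two bounds gives $U_i(\bar\pi)\ge(1-7\eta)v_i$. Hence $\mathrm{PF}=y^{1/U(\bar\pi)}/n\le1+O(\eta)\le1+\varepsilon$. □
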